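# Power Allocation Games in MIMO Multiple Access Channels: Which Receivers Guarantee a Unique Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fading Gaussian multiple access channel whose multi-antenna users selfishly maximize their ergodic rates. Belmega, Lasaulce, Debbah, Jungers and Dumont showed that the Nash equilibrium among Gaussian inputs is unique for two receivers: successive interference cancellation (SIC) in a publicly drawn order, and single-user decoding. We consider all receivers that draw an acyclic pattern of perfect cancellations publicly and independently of the channel. With at least four antennas per terminal, we obtain two characterizations. The Nash equilibrium is unique for all unitary-independent-unitary channels with positive variances and all power budgets if and only if every pattern used decodes the users in successive layers. The coarse correlated equilibrium is unique in the same sense if and only if every pattern used is a full SIC order. The two uniqueness statements hold much more generally: for any numbers of antennas, any fading with a density and finite second moment, channel-dependent patterns, private finite-valued coordination signals, and arbitrary zero-mean input distributions. For layered receivers, even the correlated equilibrium is then unique, and it is Gaussian. For SIC, the users' total regret bounds the relative entropy between the received signal and its equilibrium law, with the optimal constant one. By contrast, a non-layered pattern used with any positive probability creates, on suitable channels and budgets, a number of Nash equilibria exponential in the smaller antenna count.

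## I. Introduction

We are concerned with an uplink in which $K$ mobile stations choose their own transmit strategies, while the base station (BS) only chooses how to decode. The designer of such a decentralized multiple access channel (MAC) can predict its operating point when the game played by the users has a single equilibrium. We ask which decoding rules provide this guarantee.

Rate maximization games on the MAC have been examined for several specific receivers. Iterative water-filling for the vector MAC is analyzed in [1], the fading MAC with channel knowledge at the transmitters in [2], and parallel channels with single-user decoding (SUD) in [3]. For coalitions of transmitters decoded in a given order, the equilibrium utilities are shown to be unique in [4]. In [5], a public coordination signal selects the order of successive interference cancellation (SIC) for two users.

The work closest to ours is [6]. It treats $K$ users, space-time power allocation and the unitary-independent-unitary (UIU) fading model of [7]. It establishes existence and uniqueness of the pure Nash equilibrium (NE) for SIC and for SUD. Its proof verifies Rosen's diagonal strict concavity [8] through a trace inequality, proved for all $K$ in [9] and refined for two terms in [10]. The users' inputs are Gaussian, and the decoding order is public and independent of the channel.

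We strengthen the uniqueness theorems of [6] in four respects.

(i) *All cancellation patterns are classified.* Call a pattern *layered* if it decodes groups of users one after another, with SUD inside each group, in the manner of group detection [11]. In the setting of [6], with at least four antennas per terminal, the NE is unique for all channels and budgets exactly when all patterns used are layered (Theorem 5). For example, a pipelined SIC receiver for $K\ge3$ users, in which each cancellation takes effect one stage late, does not have this property.

(ii) *Inputs, fading and information are general.* For layered receivers, uniqueness holds among all zero-mean input distributions and under any fading with a density and finite second moment. The pattern may depend on the channel, and each user may see only a private finite-valued signal (Theorem 3).

(iii) *The equilibrium notion is wider.* Under these assumptions, layered receivers have a unique correlated equilibrium and SIC has a unique coarse correlated equilibrium. In the setting of (i), SIC is the only receiver that guarantees the latter. In particular, SUD does not.

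(iv) *Uniqueness under SIC is quantitative.* Total regret bounds a relative entropy to the equilibrium, with a sharp constant that depends neither on the signal-to-noise ratio (SNR) nor on the size of the system (Theorem 2).

Several ideas come from earlier work. Passing from infinitesimal deviations to uniqueness of the correlated equilibrium is due to Neyman [12] and Ui [13]. Summing regrets is the method used for socially concave games in [14], [15]. For Gaussian inputs, the layered case can be deduced by applying [9] to the sums over layers and then using [13]. These arguments rely on concavity or convexity in finite-dimensional strategies. To treat arbitrary inputs we use data processing for SIC, and for layers an inequality for score functions (Lemma 3) whose Gaussian case gives the trace inequality of [9]. The interpolation toward a Gaussian law and the projection property of scores are classical [16], [17]. To our knowledge, the converse statements and the uniqueness results in this generality are new.

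Sec. II gives the model. Sec. III treats SIC and Sec. IV treats layered receivers, including SUD. Sec. V contains the converses and the characterization, and Sec. VI concludes. The longer proofs are in the appendices.

## II. System Model

There are $K\ge2$ users with $n_t$ antennas each, and the BS has $n_r$ antennas. It receives
$$
Y=\sum_{k=1}^K H_kX_k+Z,\qquad Z\sim\mathcal{CN}(0,I).
$$
The SNR is absorbed in $H=[H_1,\dots,H_K]$, and we always assume $\mathbb E\|H\|_F^2<\infty$. Logarithms are natural, $h$ is differential entropy, $D$ is relative entropy, and $|M|$ is the determinant of a matrix $M$.

We call the fading *regular* if $H^Hv$ has a density on $\mathbb C^{Kn_t}$ for some fixed vector $v$. This is the case whenever $H$ has a density. By a *UIU channel* we mean $H_k=V\tilde H_kW_k$, with $V,W_k$ deterministic and unitary, where all entries of all the $\tilde H_k$ are independent, centered, circular Gaussian and of positive variance. UIU channels are regular.

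*Receivers.* A *pattern* is a tuple $G=(C_1,\dots,C_K)$, where $C_k$ is the set of users that are perfectly cancelled before user $k$ is decoded. Since a user must be decoded before it is cancelled, the relation "$\ell\in C_k$" is required to be acyclic. In particular $k\notin C_k$.

A pattern is *layered* if the users can be partitioned into nonempty sets $L_1,\dots,L_m$ with
$$
C_k=L_{i+1}\cup\dots\cup L_m\qquad\text{for all }k\in L_i .
$$
Thus $L_m$ is decoded first. SUD is the case $m=1$. The pattern is *successive*, that is, an SIC order, if $m=K$.

*Information and strategies.* User $k$ observes a signal $T_k$ taking finitely many values, each with positive probability. The state $\omega=(H,G,T_1,\dots,T_K)$ has an arbitrary joint law and is known to the BS. Thus $T_k$ may contain quantized channel feedback, a noisy report of $G$, or nothing.

Let $\mathcal Q_k$ be a nonempty compact convex set of tuples $(Q_k^{(t)})_t$ of positive semidefinite matrices, indexed by the values of $T_k$. A strategy $\mu_k\in\mathcal A_k$ is a tuple $(\mu_k^{(t)})_t$ of zero-mean laws on $\mathbb C^{n_t}$ whose covariances $\mathbb E X_kX_k^H$ form an element of $\mathcal Q_k$. Given $\omega$, the inputs and the noise are independent and $X_k\sim\mu_k^{(T_k)}$. We write $Q_k$ for $Q_k^{(T_k)}$ when the state is fixed.

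The utility of user $k$ is $u_k(\mu)=\mathbb E_\omega R_k$, where, at fixed $\omega$,
$$
R_k=h\Big(Z+\sum_{\ell\notin C_k}H_\ell X_\ell\Big)-h\Big(Z+\sum_{\ell\notin C_k\cup\{k\}}H_\ell X_\ell\Big).\tag{1}
$$
This is a mutual information, and
$$
0\le R_k\le\ln|I+H_kQ_kH_k^H|\le\|H_k\|_F^2\operatorname{Tr}Q_k .
$$
We call this the *full game*. In the *Gaussian game*, inputs are restricted to the laws $\mathcal{CN}(0,Q_k^{(t)})$, and (1) is the usual difference of log-determinants.

*Public coordination* is the special case in which $G$ has a law $p$ and is independent of $H$, every $T_k$ equals $G$, and $\mathcal Q_k$ is defined by
$$
\sum_{G:\,p_G>0}p_G\operatorname{Tr}Q_k^{(G)}\le n_t\bar P_k,\qquad \bar P_k>0 .
$$
The two games of [6] are the Gaussian games with public coordination on a UIU channel in which $p$ is supported on the SIC orders, or on SUD.

*Equilibria.* Equip $\mathcal A_k$ with the Borel sets of weak convergence. A probability measure $\nu$ on strategy profiles is a *correlated equilibrium* (CE) if
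$$
\mathbb E_\nu\big[u_k(\phi(\mu_k),\mu_{-k})-u_k(\mu)\big]\le0\tag{2}
$$
for every $k$ and every measurable $\phi:\mathcal A_k\to\mathcal A_k$. It is a *coarse correlated equilibrium* (CCE) if (2) holds for constant maps $\phi$. Every pure or mixed NE is a CE, and every CE is a CCE.

When the other users are Gaussian, replacing an input by the circular Gaussian with the same covariance cannot decrease (1), by the maximum entropy property. Hence every NE or CCE of the Gaussian game is also one of the full game.

## III. Successive Interference Cancellation

We begin with two facts that hold for every receiver. The first is the existence argument of [6]. It uses Rosen's theorem [8]: a game has a pure NE if its strategy sets are compact convex subsets of Euclidean spaces and each utility is jointly continuous and concave in the player's own strategy.

**Theorem 1** [Existence]. *The Gaussian game has a pure NE $\mu^*$, which is also an NE of the full game. Its covariances $Q^*$ satisfy, for every $k$ and every tuple in $\mathcal Q_k$,*
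$$
\mathbb E_\omega\operatorname{Tr}\Big[\Big(I+\sum_{\ell\notin C_k}H_\ell Q_\ell^*H_\ell^H\Big)^{-1}H_k(Q_k^*-Q_k)H_k^H\Big]\ge0.\tag{3}
$$

*Proof.* The log-determinant is concave. The rates and their gradients are bounded by a constant times $\|H\|_F^2$, so the utilities are continuous and can be differentiated under the expectation. Rosen's theorem applies, and (3) is the first-order condition for a best response. ∎

We fix one such $\mu^*$ and mark with a star the random vectors that it generates.

**Lemma 1** [Identification]. *Suppose that the fading is regular. If, for almost every $\omega$, the law of $Y$ under $\mu$ equals that of $Y^*$, then $\mu=\mu^*$.*

*Proof.* Fix a value $t$ of $(T_1,\dots,T_K)$ with positive probability. Let $X,X^*\in\mathbb C^{Kn_t}$ be the corresponding stacked inputs. Let $\mathcal E$ be the closed set of vectors $a$ for which $\operatorname{Re}a^HX$ and $\operatorname{Re}a^HX^*$ have the same law.

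Project $Y$ on $v$ and divide by the characteristic function of the noise. This shows that $H^Hv\in\mathcal E$ almost surely on the event $\{T=t\}$. By regularity, $\mathcal E$ has positive Lebesgue measure.

In particular $\mathcal E$ contains a real basis, so all moments of $X$ are finite. For each $j$, the real polynomials $a\mapsto\mathbb E(\operatorname{Re}a^HX)^j$ and $a\mapsto\mathbb E(\operatorname{Re}a^HX^*)^j$ agree on $\mathcal E$, hence everywhere. A Gaussian law is determined by its moments, so all real projections of $X$ and $X^*$ have the same law. Therefore so do $X$ and $X^*$. Every value of every $T_k$ occurs in some such $t$. ∎

For a profile $\mu$ and a state $\omega$ with a layered pattern, define
$$
\begin{aligned}
&U_i=\sum_{k\in L_i}H_kX_k, && S_0=Z,\quad S_i=S_{i-1}+U_i,\\
&A_i=\mathbb E\,U_iU_i^H,\quad B_i=\mathbb E\,U_i^*(U_i^*)^H, && \Sigma_i=I+B_1+\dots+B_i .
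\end{aligned}
$$
Here expectations are taken at fixed $\omega$, and starred inputs are independent of unstarred ones. We have $S_m=Y$ and $S_i^*\sim\mathcal{CN}(0,\Sigma_i)$. If the pattern is almost surely layered, summing (3) over the users gives
$$
\mathbb E_\omega\sum_{i=1}^m\operatorname{Tr}\big[\Sigma_i^{-1}(B_i-A_i)\big]\ge0.\tag{4}
$$

*Uniqueness of the equilibrium.* Define the divergence of a profile from equilibrium, and the total regret of a distribution $\nu$ on profiles, by
$$
\mathcal D(\mu)=\mathbb E_\omega D(Y\,\|\,Y^*),\qquad
\varepsilon(\nu)=\sum_{k=1}^K\sup_{\mu_k'\in\mathcal A_k}\mathbb E_\nu\big[u_k(\mu_k',\mu_{-k})-u_k(\mu)\big].
$$

**Theorem 2** [Uniqueness and stability under SIC]. *Suppose that the pattern is almost surely successive. Then every profile $\mu$ satisfies*
$$
\sum_{k=1}^K\big[u_k(\mu_k^*,\mu_{-k})-u_k(\mu)\big]\ge\mathcal D(\mu).\tag{5}
$$
*Consequently $\mathbb E_\nu\mathcal D(\mu)\le\varepsilon(\nu)$ for every $\nu$. If the fading is regular, the point mass at $\mu^*$ is the only CCE, both in the full game and in the Gaussian game.*

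*Proof.* Fix $\omega$. For any $S$ with finite entropy and finite second moment,
$$
h(S)=\ln|\pi\Sigma_i|+\operatorname{Tr}\big[\Sigma_i^{-1}\mathbb E SS^H\big]-D(S\,\|\,S_i^*).\tag{6}
$$
Put $\delta_i=D(S_i\|S_i^*)$, so that $\delta_0=0$. When the single user of $L_i$ switches to its equilibrium strategy, only the first entropy in (1) changes. By (6), its rate changes by
$$
h(S_{i-1}+U_i^*)-h(S_i)=\operatorname{Tr}\big[\Sigma_i^{-1}(B_i-A_i)\big]+\delta_i-D(S_{i-1}+U_i^*\,\|\,S_{i-1}^*+U_i^*).
$$
The last divergence is at most $\delta_{i-1}$, by data processing. Summing over $i$, the divergences telescope and leave $\delta_K=D(Y\|Y^*)$. Averaging over $\omega$ and using (4) proves (5).

If $\nu$ is a CCE of either game, the left side of (5) has nonpositive mean under $\nu$. Thus $\mathcal D(\mu)=0$ for $\nu$-almost every $\mu$, and Lemma 1 applies. ∎

The constant one cannot be improved. Take a fixed order, and let the user decoded first use a non-Gaussian input with its equilibrium covariance, while the others play $\mu^*$. The other users cancel this input and have no regret. The first user's regret is $\mathbb E_\omega[h(Y^*)-h(Y)]$, which equals $\mathcal D(\mu)$ by (6).

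*Determination of the equilibrium.* Suppose that the users play profiles $\mu^1,\dots,\mu^\tau$. Let $\mathrm{Reg}(\tau)$ be the sum of their cumulative regrets against the best fixed strategies. Applying Theorem 2 to the empirical distribution gives
$$
\frac1\tau\sum_{s=1}^\tau\mathcal D(\mu^s)\le\frac{\mathrm{Reg}(\tau)}{\tau}.
$$
Any combination of no-regret learning rules therefore drives the average divergence to zero.

*Sum-rate near the equilibrium.* Let $R_{\rm sum}=\sum_ku_k$. The next bound transfers any efficiency estimate for the NE to low-regret play.

**Corollary 1.** *If the pattern is almost surely successive, then every $\nu$ satisfies*
$$
\mathbb E_\nu\big|R_{\rm sum}(\mu)-R_{\rm sum}(\mu^*)\big|\le\varepsilon(\nu)+\sqrt{2n_r\,\varepsilon(\nu)} .
$$

*Proof.* Fix $\mu$ and write $\mathcal D=\mathcal D(\mu)$. Let $\Sigma'=\mathbb E YY^H$ at state $\omega$, and set
$$
\gamma=\mathbb E_\omega\big[\ln|\pi e\Sigma'|-h(Y)\big]\ge0,\qquad s=\frac1{n_r}\mathbb E_\omega\ln|\Sigma_K^{-1}\Sigma'| .
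$$
Under SIC the rates add up to $h(Y)-h(Z)$, so $R_{\rm sum}(\mu)-R_{\rm sum}(\mu^*)=n_rs-\gamma$. By (6) and Jensen's inequality applied to the logarithms of the eigenvalues of $\Sigma_K^{-1}\Sigma'$,
$$
\mathcal D-\gamma\ge n_r(e^s-1-s)\ge\frac{n_rs^2}{2+|s|}.
$$
Solving for $|s|$ gives $n_r|s|\le\mathcal D-\gamma+\sqrt{2n_r\mathcal D}$. Hence $|n_rs-\gamma|\le\mathcal D+\sqrt{2n_r\mathcal D}$. Average over $\nu$, using concavity of the square root and Theorem 2. ∎

## IV. Layered and Single-User Decoding

When a layer contains several users, the preceding telescoping argument is unavailable. Theorem 4 will show that its conclusion can indeed fail. We use instead deviations that move each input slightly toward the Gaussian equilibrium. The first lemma, proved in Appendix A, computes their effect.

**Lemma 2** [Entropy derivative]. *Let $Z\sim\mathcal{CN}(0,I)$, $U^*\sim\mathcal{CN}(0,B)$, $U$ and $N$ be independent zero-mean vectors in $\mathbb C^{n_r}$ with finite second moments. Put*
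$$
S(\theta)=Z+N+\sqrt{1-\theta}\,U+\sqrt\theta\,U^*,\qquad\psi=\mathbb E[Z\mid S(0)].
$$
*Then*
$$
\lim_{\theta\downarrow0}\frac{h(S(\theta))-h(S(0))}{\theta}=\mathbb E\,\psi^HB\psi-\operatorname{Re}\mathbb E\,\psi^HU .
$$
*For $0<\theta\le1/2$, the quotient is bounded in absolute value by $\operatorname{Tr}B+\sqrt{2n_r\mathbb E\|U\|^2}$.*

The next inequality takes the place of diagonal strict concavity. We keep the notation of Sec. III, with $\omega$ fixed, and define
$$
\psi_i=\mathbb E[Z\mid S_i],\qquad r_i=\psi_i-\Sigma_i^{-1}S_i .
$$

**Lemma 3** [Score inequality]. *For every layered pattern and all zero-mean inputs with finite second moments,*
$$
\sum_{i=1}^m\Big\{\mathbb E\,\psi_i^HB_i\psi_i-\operatorname{Re}\mathbb E\,\psi_i^HU_i\Big\}\ \ge\ \sum_{i=1}^m\operatorname{Tr}\big[\Sigma_i^{-1}(B_i-A_i)\big]+\frac12\,\mathbb E\,r_m^H\Sigma_mr_m .\tag{7}
$$

*Proof.* Since $U_i$ is independent of $(Z,S_{i-1})$, we have $\psi_{i-1}=\mathbb E[Z\mid S_{i-1},U_i]$. Therefore
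$$
\mathbb E[\psi_{i-1}\mid S_i]=\psi_i .
$$
We also have $\mathbb E\,\psi_iS_i^H=\mathbb E\,ZS_i^H=I$ and $\mathbb E\,U_iS_i^H=A_i$.

By definition,
$$
\Sigma_ir_i-\Sigma_{i-1}r_{i-1}=\Sigma_i\psi_i-\Sigma_{i-1}\psi_{i-1}-U_i .
$$
As $r_i$ is a function of $S_i$, we may replace $\psi_{i-1}$ by $\psi_i$ when taking the expected inner product with $r_i$. This gives
$$
\begin{aligned}
\mathbb E\,r_i^H(\Sigma_ir_i-\Sigma_{i-1}r_{i-1})&=\mathbb E\,r_i^H(B_i\psi_i-U_i)\\
&=\mathbb E\,\psi_i^HB_i\psi_i-\mathbb E\,\psi_i^HU_i-\operatorname{Tr}\big[\Sigma_i^{-1}(B_i-A_i)\big].
\end{aligned}\tag{8}
$$
Since $0\preceq\Sigma_{i-1}\preceq\Sigma_i$,
$$
\operatorname{Re}\,r_i^H\Sigma_{i-1}r_{i-1}\le\tfrac12r_i^H\Sigma_ir_i+\tfrac12r_{i-1}^H\Sigma_{i-1}r_{i-1}.
$$
The real part of (8) is thus at least $\frac12\mathbb E\,r_i^H\Sigma_ir_i-\frac12\mathbb E\,r_{i-1}^H\Sigma_{i-1}r_{i-1}$. Sum over $i$ and use $r_0=0$. ∎

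For circular Gaussian inputs, $\psi_i=(I+A_1+\dots+A_i)^{-1}S_i$. The term in braces in (7) is then $\operatorname{Tr}[(I+A_1+\dots+A_i)^{-1}(B_i-A_i)]$, and (7) yields the trace inequality used in [6].

**Theorem 3** [Uniqueness under layered decoding]. *Suppose that the pattern is almost surely layered and the fading is regular. Then the point mass at $\mu^*$ is the only CE, both in the full game and in the Gaussian game. In particular, $\mu^*$ is the only pure or mixed NE.*

*Proof.* Let $\nu$ be a CE. Let $\phi_\theta$ replace the input of user $k$, for each value of $T_k$, by
$$
\sqrt{1-\theta}\,X_k+\sqrt\theta\,X_k^* .
$$
The new covariance is $(1-\theta)Q_k+\theta Q_k^*$, so the new strategy is feasible. The map $\phi_\theta$ is continuous, depends only on $\mu_k$, and preserves circular Gaussian laws. It is therefore admissible in (2) for both games.

For $k\in L_i$, this deviation changes only the term $h(S_i)$ in (1). By Lemma 2, the derivative of $R_k$ at $\theta=0$ is
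$$
g_k=\mathbb E\,\psi_i^HH_kQ_k^*H_k^H\psi_i-\operatorname{Re}\mathbb E\,\psi_i^HH_kX_k .
$$
The difference quotients are bounded by a constant times $1+\|H\|_F^2$, uniformly in $\mu$. Dividing (2) by $\theta$ and using dominated convergence, we obtain $\mathbb E_\nu\mathbb E_\omega g_k\le0$.

Now $\sum_kg_k$ is the left side of (7). By Lemma 3 and (4),
$$
0\ge\mathbb E_\nu\mathbb E_\omega\sum_kg_k\ge\tfrac12\,\mathbb E_\nu\mathbb E_\omega\mathbb E\,r_m^H\Sigma_mr_m .
$$
Hence $\mathbb E[Z\mid Y]=\Sigma_m^{-1}Y$ almost surely, for almost every $(\mu,\omega)$.

The density $f$ of $Y$ is a convolution with $\pi^{-n_r}e^{-\|z\|^2}$. It is smooth and positive, and $\mathbb E[Z\mid Y=y]=-\frac12\nabla\ln f(y)$, where the real gradient is viewed as a complex vector. Thus $\nabla\ln f(y)=-2\Sigma_m^{-1}y$ everywhere, which means that $Y\sim\mathcal{CN}(0,\Sigma_m)$. By Lemma 1, $\mu=\mu^*$ for $\nu$-almost every $\mu$. ∎

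## V. Characterization of the Receivers

We now show that the conditions on the patterns in Theorems 2 and 3 are necessary. Call two distinct users *unordered* if neither belongs to the cancellation set of the other.

**Lemma 4** [Obstructions]. *A pattern that is not successive has an unordered pair. A pattern that is not layered has an unordered pair $a,b$ and a third user $c\in C_a\setminus C_b$.*

*Proof.* Suppose that $C_a=C_b$ for every unordered pair. Group the users into classes with equal cancellation sets. Users in one class are unordered, because $k\notin C_k$. For users in different classes, exactly one cancels the other.

Let $b\in C_a$, and let $a',b'$ belong to the classes of $a,b$. These classes are different. If $a'\in C_{b'}=C_b$, then $b\in C_a=C_{a'}$ gives a cycle. Hence $b'\in C_{a'}$. The classes thus form an acyclic tournament, which is a total order, and the pattern is layered.

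This proves the second claim, after exchanging $a$ and $b$ if necessary. If there is no unordered pair, the classes are singletons and the pattern is successive, which proves the first. ∎

**Theorem 4** [Non-uniqueness]. *Consider public coordination with law $p$, and a pattern $G$ with $p_G>0$.*

*(a) Suppose that $G$ is not layered, and let $d\ge1$ be an integer with $n_t\ge2d$ and $n_r\ge4d$. Then there are a UIU channel and positive budgets for which the Gaussian game has at least $\binom{2d}{d}$ pure NE.*

*(b) Suppose that $G$ is not successive, $n_t\ge4$ and $n_r\ge2$. Then there are a UIU channel and positive budgets for which the Gaussian game has a CCE that is not a point mass.*

*These equilibria are also equilibria of the full game.*

The proof is in Appendices B–D. In (a), user $c$ masks a block of receive antennas from user $b$, but not from user $a$. This allows each of $a$ and $b$ to interfere strongly with the other, so that they prefer to split the transmit directions between them. Every equal split gives an equilibrium. In (b), the two unordered users alternate between two disjoint assignments of directions, and no fixed strategy does better.

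Combining the preceding results gives the characterization.

**Theorem 5** [Characterization]. *Let $K\ge2$ and $n_t,n_r\ge4$, and consider public coordination with any law $p$ on patterns. The following statements hold both for the Gaussian game and for the full game.*

1. *The pure NE is unique for all UIU channels and all positive budgets if and only if every pattern with $p_G>0$ is layered. The same equivalence holds for the CE.*
2. *The CCE is unique for all UIU channels and all positive budgets if and only if every pattern with $p_G>0$ is successive.*

*Proof.* Sufficiency follows from Theorems 3 and 2. Necessity in the first statement is Theorem 4(a) with $d=1$. In the second, Theorem 4(b) gives a CCE different from the point mass provided by Theorem 1. ∎

For example, the pipelined receiver $C_k=\{\ell:\ell\le k-2\}$ is not layered when $K\ge3$: users $2$ and $3$ are unordered, while $C_2=\emptyset$ and $C_3=\{1\}$. Using it with any positive probability destroys the uniqueness guarantee. A receiver that cancels only its first few decoded users, in order, and applies SUD to the rest is layered and keeps the guarantee.

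## VI. Conclusions

SIC and SUD are the two extreme layered receivers. With public coordination and at least four antennas per terminal, layering is exactly what guarantees a unique NE on all UIU channels. Under regular fading, this guarantee extends to non-Gaussian inputs, correlated play, private signals and channel-dependent decoding. SIC provides more, since it also excludes all other coarse correlated equilibria and controls the received signal under any low-regret play.

The converses concern the worst channel and budgets. They do not say that a non-layered receiver has several equilibria on every channel. We have not determined the classification for fewer antennas than Theorem 4 requires, nor the necessary conditions when the pattern is hidden from the users.

## Appendix A: Proof of Lemma 2

We use the gradient formula of Palomar and Verdú [18, Theorem 1]. Let $\xi$ have finite second moments and be independent of $Z$, and let $S=Z+M\xi$. Then $I(\xi;S)=h(S)-h(Z)$ is differentiable in $M$, with
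$$
dh=2\operatorname{Re}\operatorname{Tr}(dM\,E\,M^H),
$$
where $E$ is the error covariance of $\hat\xi=\mathbb E[\xi\mid S]$. Since $\mathbb E[Z\mid S]=Z+M(\xi-\hat\xi)$, we have $EM^H=\mathbb E\big[\xi\,\mathbb E[Z\mid S]^H\big]$. Therefore
$$
dh=2\operatorname{Re}\mathbb E\big[\mathbb E[Z\mid S]^H\,dM\,\xi\big].
$$

Apply this with $\xi=(N,U,U^*)$ and $M=[I,\sqrt{1-\theta}\,I,\sqrt\theta\,I]$, and write $\psi_\theta=\mathbb E[Z\mid S(\theta)]$. The function $h(S(\theta))$ is continuous on $[0,1]$, and for $0<\theta<1$,
$$
\frac{d}{d\theta}h(S(\theta))=\frac{\operatorname{Re}\mathbb E\,\psi_\theta^HU^*}{\sqrt\theta}-\frac{\operatorname{Re}\mathbb E\,\psi_\theta^HU}{\sqrt{1-\theta}} .
$$
The jointly circular Gaussian vectors $U^*-\sqrt\theta BZ$ and $Z+\sqrt\theta U^*$ are uncorrelated. So the first is independent of $S(\theta)$, and $\mathbb E[U^*\mid S(\theta)]=\sqrt\theta B\psi_\theta$. It follows that
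$$
\frac{d}{d\theta}h(S(\theta))=\mathbb E\,\psi_\theta^HB\psi_\theta-\frac{\operatorname{Re}\mathbb E\,\psi_\theta^HU}{\sqrt{1-\theta}} .\tag{9}
$$
Conditional Jensen gives $\mathbb E\,\psi_\theta^HB\psi_\theta\le\operatorname{Tr}B$ and $\mathbb E\|\psi_\theta\|^2\le n_r$. The stated bound follows from the mean value theorem.

For the limit, let $\varphi$ be the density of $Z$ and $W_\theta=S(\theta)-Z$. Then
$$
\mathbb E[Z\mid S(\theta)=y]=\frac{\mathbb E[(y-W_\theta)\varphi(y-W_\theta)]}{\mathbb E\,\varphi(y-W_\theta)} .
$$
This is jointly continuous in $(\theta,y)$, because $\varphi(z)$ and $z\varphi(z)$ are bounded and continuous. Hence $\psi_\theta\to\psi$ almost surely. Since $\mathbb E\|\psi_\theta\|^4\le\mathbb E\|Z\|^4$, the convergence also holds in $L^2$. Let $\theta\downarrow0$ in (9). ∎

## Appendix B: Reduction to a Single Pattern

In the remaining appendices, inputs are Gaussian and $H_k$ has independent entries $H_k(i,j)\sim\mathcal{CN}(0,v_k(i,j))$. Let $\bar R_k^G$ be the ergodic rate under pattern $G$. Let $\Gamma_G$ be the game with this single pattern and constraints $\operatorname{Tr}Q_k\le1$. When all variances are positive, $\bar R_k^G$ increases strictly and without bound as multiples of $I$ are added to $Q_k$. In particular, best responses in $\Gamma_G$ have trace one.

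### A. Lifting equilibria

Assume that all variances are positive. Let $\nu$ be a finitely supported CCE of $\Gamma_G$ whose covariances all have trace one. Lagrange duality for each user's concave deviation problem gives $\lambda_k\ge0$ such that
$$
\mathbb E_\nu\bar R_k^G(Q,Q_{-k})-\lambda_k(\operatorname{Tr}Q-1)\le\mathbb E_\nu\bar R_k^G(Q_k,Q_{-k})\qquad\text{for all }Q\succeq0 .\tag{10}
$$
Unboundedness of the rate forces $\lambda_k>0$.

For each other pattern $G'$ in the support of $p$, consider the game with utilities $\bar R_k^{G'}-\lambda_k\operatorname{Tr}Q_k$ and no power constraint. Since
$$
0\le\bar R_k^{G'}\le n_r\ln\big(1+\operatorname{Tr}Q_k\;\mathbb E\|H_k\|_F^2\big),
$$
all covariances of sufficiently large trace are worse than $Q_k=0$, whatever the others do. Rosen's theorem on a large compact set therefore gives an NE $Q^{(G')}$ of this game. Define the positive budgets
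$$
n_t\bar P_k=p_G+\sum_{G'\ne G}p_{G'}\operatorname{Tr}Q_k^{(G')} .
$$

Let the users play according to $\nu$ under $G$, and play $Q^{(G')}$ under $G'$. Add (10) and the NE inequalities for the other patterns, with weights $p$. The gain from a fixed deviation is then at most $\lambda_k$ times the increase in average power. This is nonpositive for a feasible deviation.

We thus obtain a CCE of the game with public coordination, and an NE if $\nu$ is a point mass. The budgets and the profiles $Q^{(G')}$ depend on $\nu$ only through $\lambda$. Equilibria of $\Gamma_G$ that satisfy (10) with the same $\lambda$ consequently lift to the same game.

### B. Two elementary facts

*Isotropic users.* If $v_k(i,j)$ does not depend on $j$, then $I/n_t$ is a dominant strategy for user $k$ in $\Gamma_G$. This is Telatar's argument [19]. The law of $H_k$ is invariant under right multiplication by unitary matrices, so by concavity, averaging $Q_k$ over unitary conjugations cannot decrease the rate. Raising the trace to one cannot decrease it either.

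*Making the variances positive.* Adding $\zeta$ to every variance changes every rate in $\Gamma_G$ by at most $2n_r\sqrt{K\zeta}$, uniformly over profiles and over the original variances.

To see this, note that $s\mapsto\ln(1+s^2)$ is $1$-Lipschitz, and that the vector of singular values is $1$-Lipschitz for the Frobenius norm. Hence $W\mapsto\ln|I+WW^H|$ is $\sqrt{n_r}$-Lipschitz. Each rate is a difference of two such terms, with $W$ formed from blocks $H_\ell Q_\ell^{1/2}$. Adding independent $\mathcal{CN}(0,\zeta)$ entries to the channels changes $W$ by a matrix of mean squared norm at most $Kn_r\zeta$.

## Appendix C: Proof of Theorem 4(a)

Take $a,b,c$ from Lemma 4, and put $q=2d$. Consider the blocks of receive antennas $J=\{1,\dots,q\}$ and $F=\{q+1,\dots,2q\}$. For a small $\eta>0$ and $1\le j\le q$, set
$$
v_a(j,j)=\eta^2,\quad v_a(q+j,j)=\eta^4,\qquad v_b(j,j)=\eta,\quad v_b(q+j,j)=\eta^5 .
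$$
Set $v_c(i,j)=n_t\eta^{-20}$ for $i\in J$ and all $j\le n_t$, and set all remaining variances to zero. Finally, add $\eta^{20}$ to every variance of every user.

All users other than $a$ and $b$ are isotropic, and we fix their covariances at $I/n_t$. Constants in $O(\cdot)$ depend only on $K,n_t,n_r$.

### A. Expansion of the rates

Write $x_j=Q_a(j,j)$ and $y_j=Q_b(j,j)$. We claim that, uniformly over feasible $Q_a,Q_b$,
$$
\bar R_a^G=\eta^2\sum_{j\le q}x_j(1-\eta y_j)+O(\eta^4),\qquad
\bar R_b^G=\eta^5\sum_{j\le q}y_j(1-\eta^4x_j)+O(\eta^{10}).\tag{11}
$$
By Appendix B, we may omit the added variance $\eta^{20}$ at a cost $O(\eta^{10})$. Only $a,b,c$ then reach the BS. Write $M_k=H_kQ_kH_k^H$. The matrices $M_k$ are independent, and their means are diagonal.

For $M,N\succeq0$, the inequalities $s-s^2/2\le\ln(1+s)\le s$ and $I-N\preceq(I+N)^{-1}\preceq I-N+N^2$ give
$$
\Big|\ln|I+N+M|-\ln|I+N|-\operatorname{Tr}M+\operatorname{Tr}NM\Big|\le\tfrac12(\operatorname{Tr}M)^2+(\operatorname{Tr}N)^2\operatorname{Tr}M.\tag{12}
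$$

User $a$ cancels $c$ but not $b$. Apply (12) with $M=M_a$ and $N=M_b$, whose traces are $O(\eta^2)$ and $O(\eta)$ in $L^2$. We have
$$
\mathbb E\operatorname{Tr}M_a=\eta^2\sum_{j\le q}x_j+O(\eta^4),\qquad
\mathbb E\operatorname{Tr}M_bM_a=\eta^3\sum_{j\le q}x_jy_j+O(\eta^9).
$$
This proves the first expansion.

User $b$ cancels neither $a$ nor $c$. With mutual informations conditioned on $H$,
$$
\bar R_b^G=I(X_b;Y_F)+I(X_b;Y_J\mid Y_F).
$$
User $c$ is absent from $F$, where the traces of the blocks of $M_b$ and $M_a$ are $O(\eta^5)$ and $O(\eta^4)$ in $L^2$. Applying (12) on $F$ shows that $I(X_b;Y_F)$ has the second expansion in (11).

It remains to bound the other term. Given $(X_a,X_b)$, the vectors $Y_F$ and $Y_J$ are independent. Hence
$$
0\le I(X_b;Y_J\mid Y_F)\le I(X_a,X_b;Y_J)\le\mathbb E\operatorname{Tr}\big[(I+\eta^{-20}\Theta\Theta^H)^{-1}(M_a+M_b)_{JJ}\big],
$$
where $\Theta$ is a $q\times n_t$ standard complex Gaussian matrix, independent of $M_a$ and $M_b$.

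Let $\rho_i$ be the distance from row $i$ of $\Theta$ to the span of the other rows. The identity $1/(P^{-1})_{ii}=\min_{w_i=1}w^HPw$, valid for $P\succ0$, bounds the $i$th diagonal entry of the inverse by
$$
\frac1{1+\eta^{-20}\rho_i^2}\le\frac{\eta^{10}}{2\rho_i}.
$$
Since $q\le n_t$, the variable $\rho_i^2$ stochastically dominates a unit exponential, so $\mathbb E\rho_i^{-1}\le\sqrt\pi$. The mean of $(M_a+M_b)_{JJ}$ is diagonal with trace $O(\eta)$. The last expectation is therefore $O(\eta^{11})$, which proves (11).

### B. Construction of the equilibria

Let a permutation of $\{1,\dots,q\}$ act simultaneously on $J$, on $F$, and on the first $q$ transmit antennas of $a$ and $b$. This preserves the joint law of the channels. All rates are therefore unchanged when $Q_a$ and $Q_b$ are conjugated by the same such permutation.

Let $\mathcal S$ be the group of these permutations that preserve $\{1,\dots,d\}$. Let $\mathcal B_a$ and $\mathcal B_b$ be the sets of $\mathcal S$-invariant covariances of trace one that satisfy, respectively,
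$$
\sum_{j\le d}x_j\ge\frac34,\qquad\sum_{d<j\le q}y_j\ge\frac34 .
$$
Both sets are nonempty, compact and convex.

If $Q_b\in\mathcal B_b$, then $y_j$ has a common value at most $1/(4d)$ for $j\le d$, and a common value at least $3/(4d)$ for $d<j\le q$. By (11), uniform power on antennas $1,\dots,d$ improves on any feasible $Q_a$ by at least
$$
\frac{\eta^3}{2d}\Big(1-\sum_{j\le d}x_j\Big)-O(\eta^4).
$$
For small $\eta$, every best response of $a$ thus has $\sum_{j\le d}x_j\ge3/4$. Averaging a best response over $\mathcal S$ gives another one, by concavity. So $a$ has a best response in $\mathcal B_a$.

Similarly, if $Q_a\in\mathcal B_a$, uniform power on antennas $d+1,\dots,q$ improves on any feasible $Q_b$ by at least
$$
\frac{\eta^9}{2d}\Big(1-\sum_{d<j\le q}y_j\Big)-O(\eta^{10}).
$$
So $b$ has a best response in $\mathcal B_b$.

The best-response correspondence, intersected with $\mathcal B_a\times\mathcal B_b$, has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. Together with the dominant strategies of the other users, it is an NE of $\Gamma_G$.

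At this NE, the indices $j\le q$ with $x_j>1/q$ are exactly $1,\dots,d$. Applying all permutations of $\{1,\dots,q\}$ gives at least $\binom{2d}{d}$ distinct NE. Permutations preserve rates and traces, so all of them satisfy (10) with the same $\lambda$. Appendix B lifts them to one game with public coordination. ∎

## Appendix D: Proof of Theorem 4(b)

Let $a,b$ be unordered. Give both users variance $\eta$ in the entries $(1,1),(1,2),(2,3),(2,4)$. Set all other variances to zero, and then add $\eta^6$ to every variance of every user. The other users are isotropic and play their dominant strategy $I/n_t$.

Put
$$
Q'=\tfrac12\operatorname{diag}(1,1,0,0,\dots,0),\qquad Q''=\tfrac12\operatorname{diag}(0,0,1,1,0,\dots,0).
$$
Let $\nu$ select $(Q_a,Q_b)=(Q',Q'')$ or $(Q'',Q')$, each with probability $1/2$.

Omitting the added variance costs $O(\eta^3)$. With $M_k=H_kQ_kH_k^H$ computed without it, a second-order expansion of the log-determinant gives, uniformly over feasible covariances,
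$$
\bar R_a^G=\mathbb E\big[\operatorname{Tr}M_a-\tfrac12\operatorname{Tr}M_a^2-\operatorname{Tr}M_aM_b\big]+O(\eta^3).
$$
For $g\sim\mathcal{CN}(0,I_2)$ and $P\succeq0$,
$$
\mathbb E(g^HPg)^2=(\operatorname{Tr}P)^2+\operatorname{Tr}P^2\ge\tfrac32(\operatorname{Tr}P)^2,
$$
with equality when $P$ is a multiple of $I_2$. Under $\nu$, the two users reach different receive antennas. User $a$ therefore obtains
$$
\eta-\tfrac34\eta^2+O(\eta^3).
$$

Consider a fixed deviation $Q_a$. Let $\tau_1,\tau_2$ be the traces of its diagonal blocks on antennas $\{1,2\}$ and $\{3,4\}$, and let $\tau=\tau_1+\tau_2\le1$. Keeping only the diagonal entries of $M_a$ gives
$$
\mathbb E\operatorname{Tr}M_a^2\ge\tfrac32\eta^2(\tau_1^2+\tau_2^2)\ge\tfrac34\eta^2\tau^2 .
$$
Averaging over $\nu$ gives $\mathbb E\operatorname{Tr}M_aM_b=\eta^2\tau/2$. For small $\eta$, the deviation thus yields at most
$$
\eta\tau-\eta^2\big(\tfrac38\tau^2+\tfrac12\tau\big)+O(\eta^3)\le\eta-\tfrac78\eta^2+O(\eta^3),
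$$
which is less than the rate under $\nu$. The same holds for $b$. Hence $\nu$ is a CCE of $\Gamma_G$ supported on two profiles of trace one, and Appendix B lifts it to the game with public coordination. ∎
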